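# A SHORT PROOF OF THE GLOBAL ERROR BOUNDS FOR SET-VALUED MIXED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Huang proved two-sided global error bounds for two gap functions of a set-valued mixed variational inequality in a Hilbert space, assuming $\Phi$-strong pseudomonotonicity with respect to a solution. We write both functions as instances of one inf-sup formula and obtain both theorems by using a single inequality twice. Under the same monotonicity hypothesis and the same restrictions on the parameters, the proof needs no auxiliary lemma, continuity, compactness or convexity, and it improves the lower constant. When $\Phi$ is convex, we also enlarge the range of the parameters and find the best constants.

*2010 Mathematics Subject Classification:* 90C25, 90C33.

*Key words and phrases:* Mixed variational inequality, Set-valued mapping, Gap function, Global error bound.

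## 1. INTRODUCTION

A gap function replaces a variational inequality by a minimization problem with optimal value zero. A global error bound for such a function shows that a point with a small value lies near the solution, and so supplies a stopping rule for algorithms.

Let $\mathbb H$ be a real Hilbert space, let $\Phi:\mathbb H\to(-\infty,+\infty]$ be proper, and let $F:\mathbb H\rightrightarrows\mathbb H$ have nonempty values. The set-valued mixed variational inequality asks for $x^*\in\operatorname{dom}\Phi$ such that

$$\exists u^*\in F(x^*):\quad \langle u^*,y-x^*\rangle+\Phi(y)-\Phi(x^*)\ge0,\quad\forall y\in\operatorname{dom}\Phi. \tag{1.1}$$

If $\Phi$ is the indicator function of a closed convex set, this is a set-valued variational inequality. If $F$ is also single-valued, it is Stampacchia's problem.

For Stampacchia's problem, Fukushima [4] introduced the regularized gap function. Yamashita and Fukushima [9] obtained global error bounds from the Moreau-Yosida regularizations of this function and of a dual gap function. Fan and Wang [3] treated set-valued mappings, and Solodov [6] studied the regularized gap function for single-valued mixed problems. Tang and Huang [7] extended the construction to (1.1), assuming that

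**(A)** $\Phi$ is convex and lower semicontinuous, and $F$ is upper semicontinuous with compact convex values.

Their main results [7, Theorems 4.1 and 4.2] concern two functions $\varphi_{f,\alpha,\lambda}$ and $\varphi_{h,\beta,\lambda}$, whose definitions are recalled in Section 3. If $F$ is $\Phi$-strongly pseudomonotone with modulus $\mu>0$ with respect to a solution $x^*$, then for all $\lambda>0$ and $x\in\mathbb H$,

$$\tfrac12\min\{\mu-\tfrac1{2\alpha},\lambda\}\|x-x^*\|^2\le\varphi_{f,\alpha,\lambda}(x)\le\lambda\|x-x^*\|^2\qquad(\alpha>\tfrac1{2\mu}), \tag{1.2}$$

$$\tfrac12\min\{\beta,\lambda\}\|x-x^*\|^2\le\varphi_{h,\beta,\lambda}(x)\le\lambda\|x-x^*\|^2\qquad(0<\beta\le\mu). \tag{1.3}$$

In [7], the two functions are handled separately, each through its own growth lemma and its own lemma on vanishing at a solution. The argument for (1.2) also passes through the proximal map, the natural residual and the attainment of an infimum.

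The purpose of this paper is to prove (1.2) and (1.3) together, directly from the definitions. The proof has the following features.

- (i) The four inequalities in (1.2) and (1.3) come from one estimate, (4.2) below.
- (ii) No lemma or external result is used, and (A) is not needed.
- (iii) A lower constant $\frac12\min\{c,\lambda\}$ is replaced by $c\lambda/(c+\lambda)$, which is never smaller.

Testing the gap functions at $x^*$ is an idea of the earlier works [9, 3, 7]. What we add is the common formula (3.4), whose antisymmetric term makes the upper and lower estimates consequences of the same inequality. We know of no earlier proof that treats the two functions in this way.

Section 2 fixes the notation. Section 3 gives the common formula and, under (A), a short proof of the gap property. Section 4 proves the error bounds, using only the definitions from Sections 2 and 3, and then finds the best constants for convex $\Phi$.

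## 2. PRELIMINARIES

Put

$$\Gamma=\{(z,u):z\in\operatorname{dom}\Phi,\ u\in F(z)\},$$

and, for $w\in\mathbb H$ and $z,y\in\operatorname{dom}\Phi$,

$$\Delta_w(z,y)=\langle w,z-y\rangle+\Phi(z)-\Phi(y).$$

This expression is affine in $w$, and $\Delta_w(z,y)=-\Delta_w(y,z)$. Problem (1.1) asks for $(x^*,u^*)\in\Gamma$ with

$$\Delta_{u^*}(z,x^*)\ge0,\quad\forall z\in\operatorname{dom}\Phi. \tag{2.1}$$

**Definition 2.1** ([7]). The mapping $F$ is called

- (i) *$\Phi$-pseudomonotone* if $\Delta_u(y,z)\ge0$ implies $\Delta_v(y,z)\ge0$ for all $(z,u),(y,v)\in\Gamma$;
- (ii) *$\Phi$-strongly pseudomonotone with respect to $x^*\in\operatorname{dom}\Phi$ with modulus $\mu>0$* if

$$\Delta_u(z,x^*)\ge\mu\|z-x^*\|^2,\quad\forall(z,u)\in\Gamma. \tag{2.2}$$

**Remark 2.1.** The following two standard facts are used in Theorem 3.1 only.

- (i) Let $F$ be upper semicontinuous with compact values. If $z_n\to x$ and $u_n\in F(z_n)$, then $\operatorname{dist}(u_n,F(x))\to0$. Hence a subsequence of $(u_n)$ converges to a point of $F(x)$.
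- (ii) If $\Phi$ is proper, convex and lower semicontinuous, and $g:\mathbb H\to\mathbb R$ is convex and continuous, then $\partial(\Phi+g)=\partial\Phi+\partial g$. This is the Moreau-Rockafellar theorem [2, Chapter I, Proposition 5.6].

## 3. GAP FUNCTIONS

### 3.1. One formula for two regularizations

For $\alpha>0$, $\beta\ge0$, $\lambda>0$, $z\in\operatorname{dom}\Phi$ and $x\in\mathbb H$, the functions considered in [7] are

$$f_\alpha(z)=\inf_{u\in F(z)}\ \sup_{y\in\operatorname{dom}\Phi}\Big\{\Delta_u(z,y)-\tfrac1{2\alpha}\|z-y\|^2\Big\}, \tag{3.1}$$

$$h_\beta(z)=\sup_{(y,v)\in\Gamma}\big\{\Delta_v(z,y)+\beta\|z-y\|^2\big\}, \tag{3.2}$$

$$\varphi_{f,\alpha,\lambda}(x)=\inf_{z\in\operatorname{dom}\Phi}\{f_\alpha(z)+\lambda\|x-z\|^2\},\qquad
\varphi_{h,\beta,\lambda}(x)=\inf_{z\in\operatorname{dom}\Phi}\{h_\beta(z)+\lambda\|x-z\|^2\}. \tag{3.3}$$

For $\theta\in[0,1]$, $\gamma\in\mathbb R$ and $\lambda>0$, define

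$$\varphi(x)=\inf_{(z,u)\in\Gamma}\ \sup_{(y,v)\in\Gamma}L,\qquad
L=\Delta_{(1-\theta)u+\theta v}(z,y)+\gamma\|z-y\|^2+\lambda\|x-z\|^2. \tag{3.4}$$

The variable $v$ drops out when $\theta=0$, and $u$ drops out when $\theta=1$. Since $F$ has nonempty values,

$$\varphi=\varphi_{f,\alpha,\lambda}\ \text{ for }(\theta,\gamma)=(0,-\tfrac1{2\alpha}),\qquad
\varphi=\varphi_{h,\beta,\lambda}\ \text{ for }(\theta,\gamma)=(1,\beta). \tag{3.5}$$

### 3.2. Zeros of the regularizations

This subsection is not needed for the error bounds. It shows that (3.4) also gives the gap property in one argument, without strong pseudomonotonicity.

**Theorem 3.1.** *Assume (A).*

- (i) *The function $\varphi$ is nonnegative, and each of its zeros solves (1.1).*
- (ii) *Each solution $x^*$ of (1.1) is a zero of $\varphi_{f,\alpha,\lambda}$. It is a zero of $\varphi_{h,0,\lambda}$ if $F$ is $\Phi$-pseudomonotone, and of $\varphi_{h,\beta,\lambda}$ if (2.2) holds and $0\le\beta\le\mu$.*

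*Proof.* (i) The choice $(y,v)=(z,u)$ gives $\sup L\ge\lambda\|x-z\|^2\ge0$, so $\varphi\ge0$.

Suppose that $\varphi(x)=0$. By the same inequality, a minimizing sequence $(z_n,u_n)$ satisfies $z_n\to x$. By Remark 2.1(i), we may assume that $u_n\to u\in F(x)$. Lower semicontinuity of $\Phi$ then gives $x\in\operatorname{dom}\Phi$ and

$$\Delta_{(1-\theta)u+\theta v}(y,x)\ge\gamma\|y-x\|^2,\quad\forall(y,v)\in\Gamma.$$

Fix $y\in\operatorname{dom}\Phi$. Put $y_n=x+(y-x)/n$, choose $v_n\in F(y_n)$, and let $w_n=(1-\theta)u+\theta v_n$. By convexity of $\Phi$,

$$\Delta_{w_n}(y,x)\ge n\,\Delta_{w_n}(y_n,x)\ge\frac{\gamma}{n}\|y-x\|^2.$$

By Remark 2.1(i) and convexity of $F(x)$, a subsequence of $(w_n)$ converges to some $w\in F(x)$, and $\Delta_w(y,x)\ge0$.

Thus $x$ minimizes $\Phi+g$, where $g(y)=\max_{w\in F(x)}\langle w,y-x\rangle$. The function $g$ is convex and continuous, and $\partial g(x)=F(x)$ because $F(x)$ is compact and convex. Remark 2.1(ii) yields $0\in\partial\Phi(x)+F(x)$, which is (1.1).

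(ii) Take $x=x^*$ and $(z,u)=(x^*,u^*)$ in (3.4). In the two cases of (3.5), $L$ equals

$$-\Delta_{u^*}(y,x^*)-\tfrac1{2\alpha}\|y-x^*\|^2\quad\text{and}\quad-\Delta_v(y,x^*)+\beta\|y-x^*\|^2,$$

respectively. Each is nonpositive under the corresponding hypothesis, so $\varphi(x^*)=0$ by (i). ∎

**Remark 3.1.** Theorem 3.1 recovers [7, Theorem 3.1], with $\beta=0$ in item (iii) there. That restriction is necessary: if $\mathbb H=\mathbb R$, $F\equiv\{0\}$, $\Phi\equiv0$ and $\beta>0$, then every point solves (1.1), but $h_\beta\equiv+\infty$. The passage along $y_n$ is Minty's classical device; compare [7, Lemma 3.5] and [1, Lemma 2].

## 4. ERROR BOUNDS

We now prove the main theorem. Assumption (A) is not in force.

**Theorem 4.1.** *Let $x^*$ solve (1.1), and let $F$ be $\Phi$-strongly pseudomonotone with respect to $x^*$ with modulus $\mu>0$. Let $\lambda>0$ and $\theta\in[0,1]$, and suppose that $c=(1-\theta)\mu+\gamma$ lies in $(0,\mu]$. Then*

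$$\frac{c\lambda}{c+\lambda}\|x-x^*\|^2\le\varphi(x)\le\lambda\|x-x^*\|^2,\quad\forall x\in\mathbb H. \tag{4.1}$$

*In particular, (1.2) and (1.3) hold.*

*Proof.* Let $u^*$ be as in (2.1). Adding $s$ times (2.2) to $1-s$ times (2.1) gives

$$\Delta_{su+(1-s)u^*}(z,x^*)\ge s\mu\|z-x^*\|^2,\quad\forall(z,u)\in\Gamma,\ s\in[0,1]. \tag{4.2}$$

Choose $(z,u)=(x^*,u^*)$ in (3.4). By antisymmetry and (4.2) with $s=\theta$, every $(y,v)\in\Gamma$ satisfies

$$L\le(\gamma-\theta\mu)\|y-x^*\|^2+\lambda\|x-x^*\|^2.$$

Since $\gamma-\theta\mu=c-\mu\le0$, this is the upper bound.

Choose instead $(y,v)=(x^*,u^*)$. By (4.2) with $s=1-\theta$, every $(z,u)\in\Gamma$ satisfies

$$L\ge c\|z-x^*\|^2+\lambda\|x-z\|^2\ge\frac{c\lambda}{c+\lambda}\|x-x^*\|^2, \tag{4.3}$$

because $(c+\lambda)(c\|a\|^2+\lambda\|b\|^2)=c\lambda\|a+b\|^2+\|ca-\lambda b\|^2$. This is the lower bound.

Finally, the two cases of (3.5) have $c=\mu-\frac1{2\alpha}$ and $c=\beta$, and $\frac{c\lambda}{c+\lambda}\ge\frac12\min\{c,\lambda\}$. ∎

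**Remark 4.1.** Theorem 4.1 contains Theorems 4.1 and 4.2 of [7] for all the parameters allowed there. The two substitutions in its proof take the place of Lemmas 4.1 and 4.2 of [7] and of the results used there to show that $f_\alpha$ and $h_\beta$ vanish at $x^*$.

When $\Phi$ is convex, one may also test at points between $z$ and $x^*$. This device is standard, and bounds valid for every regularization parameter are known for the regularized gap function of a single-valued strongly monotone problem (see [8, 5]). Applied to (3.4), it gives the following refinement.

**Theorem 4.2.** *Let $x^*$, $F$, $\mu$, $\lambda$ and $\theta$ be as in Theorem 4.1. Suppose that $\Phi$ is convex and, in place of the condition on $c$, that $\kappa=\theta\mu-\gamma\ge0$. Then (4.1) holds with $c$ replaced by*

$$c_*=\max_{0\le t\le1}(\mu t-\kappa t^2)=
\begin{cases}\mu-\kappa,&\kappa\le\mu/2,\\[2pt] \mu^2/(4\kappa),&\kappa>\mu/2.\end{cases}$$

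*This covers $\varphi_{f,\alpha,\lambda}$ for every $\alpha>0$, with $\kappa=\frac1{2\alpha}$, and $\varphi_{h,\beta,\lambda}$ for every $\beta\in[0,\mu]$, with $\kappa=\mu-\beta$.*

*Proof.* The proof of the upper bound in Theorem 4.1 used only $\kappa\ge0$.

For the lower bound, fix $(z,u)\in\Gamma$ and $0<t<1$. Put $r=\|z-x^*\|$ and $y=(1-t)z+tx^*$, and choose $v\in F(y)$. Convexity of $\Phi$ and (2.2) give

$$\Delta_u(z,y)\ge t\,\Delta_u(z,x^*)\ge t\mu r^2,\qquad
\Delta_v(z,y)\ge\frac t{1-t}\,\Delta_v(y,x^*)\ge t(1-t)\mu r^2.$$

Combining these with weights $1-\theta$ and $\theta$, and using $\|z-y\|=tr$, we obtain

$$L\ge(\mu t-\kappa t^2)r^2+\lambda\|x-z\|^2.$$

Take the supremum over $t\in(0,1)$ and conclude as in (4.3). ∎

**Remark 4.2.** Both constants in Theorem 4.2 are best possible for every admissible choice of the parameters, even under (A). Let $\mathbb H=\mathbb R$, let $F(x)=\{\mu x\}$, and let $\Phi$ be the indicator function of $[0,\infty)$. Then $x^*=0$ solves (1.1) and satisfies (2.2). With $d=z-y\le z$, we have

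$$L=\mu zd-\kappa d^2+\lambda(x-z)^2,$$

so $\sup L=c_*z^2+\lambda(x-z)^2$ for $z\ge0$. Minimizing over $z\ge0$ gives

$$\varphi(x)=\frac{c_*\lambda}{c_*+\lambda}\,x^2\quad(x\ge0),\qquad\varphi(x)=\lambda x^2\quad(x\le0).$$
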